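# A Square-Root Law for the Preference Horizon: Worst-Case Human Interventions in Planar Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Preference Learning (PPL), introduced by Cai, Peng and Zhou, turns one human intervention into preference labels at $L$ predicted future states. We ask how many interventions can be saved when the predictor is exact and no such label is ever wrong. We study a point robot steering through an $N\times N$ arena. The human's judgments are constant on unit cells, and states are sampled independently from an unknown distribution. Without the assumption on labels, reaching error $1/10$ takes $\Theta(N^2)$ interventions in the worst case. With it, we prove that the minimax number is $N^2/L^{1/2+o(1)}$ for $L\le N$. The lower bound holds for every learner, even one that chooses its states. It uses a point–line construction of Pohoata, and its humans have either tied or cyclic preferences. For the upper bound, we strengthen the minimal distance theorem of Cohen, Pohoata and Zakharov: in every *sequence* of $n$ incident point–line pairs in the unit square, some point lies within $n^{-2/3+o(1)}$ of an *earlier* line.

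## 1 Introduction

Human time is the scarce resource in Interactive Imitation Learning (IIL). In human-gated methods such as HG-DAgger [6], each correction labels only the state at which it is given. PPL [1] extracts more. When the human replaces the agent's action $a_n$ by $a_h$, PPL predicts the $L$ states that the agent would reach by holding $a_n$. It records the comparison "$a_h$ is better than $a_n$" at all of them.

The analysis in [1] bounds the performance gap by an optimization error, a distribution shift and a label error. It does not count interventions, so it leaves open how large the saving can be. Since each intervention now yields $L+1$ labels, one might hope for a factor of order $L$ whenever the labels are right.

In this work, we show that the worst-case saving in planar steering is $L^{1/2+o(1)}$. The reason is geometric. Suppose the human demonstrates an action $b$ at some state. Then $b$ cannot be rejected at any state from which holding $b$ leads there within $L$ steps, because that rejection would create a wrong label. Each demonstration therefore certifies a backward ray. A task is hard when it has many states, none of which lies on the ray of another.

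Our contributions are the following.

1. In every dimension, we determine the minimax number of interventions in our model, up to constants, in terms of a packing number for points and rays.
2. We prove an ordered version of the minimal distance theorem of [2]. Together with the construction of [3], it determines the exponent of the planar packing number.
3. We deduce the square-root law in the plane. Using [4], we also show that in high dimension the saving can fall below any fixed power of $L$.

## 2 Related Work

**Learning from Human Interventions.** DAgger [5] and HG-DAgger [6] collect labels at visited states. PPL [1] extends them to predicted states, and Wang and Fitzgerald [9] derive preferences from the timing of corrections. Park and Wong [8] use a backward dynamics model to extend demonstrations to earlier states. Our lower bound uses the unvisited-state argument familiar from tabular imitation learning [7]. The role of an independence number in our upper bound follows work on side observations [10]. We know of no earlier result that determines how the number of interventions depends on the preference horizon under PPL's labeling assumption.

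**The Minimal Distance Problem.** Suppose $n$ points in the unit square each carry a line, and every point is $\delta$-far from all other lines. Cohen, Pohoata and Zakharov [2] proved that $n\le\delta^{-3/2-o(1)}$ and applied this to Heilbronn's triangle problem. Pohoata [3] showed that the exponent is sharp. Hunter, Pohoata, Verstraëte and Zhang [4] gave constructions in higher dimensions.

The theorem of [2] does not suffice here, because the incidence it finds may lie on the forward half of a line, which certifies nothing. Our ordered theorem keeps only one of the two separation conditions for each pair and reaches the same exponent.

Its proof follows the framework of [2]: phase-space boxes, branching functions, direction numbers, and the high–low inequality that originates with Roth and with Guth, Solomon and Wang. We add an initial estimate that respects the order, and we apply the Rademacher–Menshov dyadic splitting to the high–low step. We also give a short argument, based on a Zygmund-class perturbation, that takes the place of the theorem on Lipschitz functions in [2].

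## 3 Problem Formulation

Fix integers $D\ge2$, $N\ge2$ and $0\le L\le N$. A state is a position $s=(x,y)\in\mathbb R\times\mathbb R^{D-1}$, and its *cell* is $\lfloor s\rfloor\in\mathbb Z^D$. An action is a lateral velocity in
$$\mathcal A=(N^{-1}\mathbb Z\cap[-1,1])^{D-1}.$$
Action $a$ moves the robot from $s$ to $s+(1,a)$.

**Trajectory Prediction Model.** The predictor holds the action fixed, as in PPL, and is exact: $\tilde s_i=s+i(1,a)$.

**The Human.** A human consists of a deterministic policy $\pi_h(s)$, an intervention rule $I(s,a)\in\{0,1\}$, and an asymmetric preference relation $\succ_s$ on $\mathcal A$. All three depend on $s$ only through its cell. A cell is *critical* if some action is rejected there, that is, has $I(s,a)=1$. We call the human *$L$-sound* if the following hold.

- **(H1)** The action $\pi_h(s)$ is never rejected at $s$. In a critical cell, it is preferred to every other action.
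- **(H2)** If $I(s,a)=1$, then $a\succ_{\tilde s_i}\pi_h(s)$ is false for each $1\le i\le L$.

The human is *strictly $L$-sound* if, in (H2), we moreover have $\pi_h(s)\succ_{\tilde s_i}a$. This is the assumption behind the preference dataset in [1, Sec. 4.1]. It concerns comparisons, and does not require $\pi_h(\tilde s_i)=\pi_h(s)$.

**Learning Protocol.** Let $\mu$ be an unknown distribution on $[0,N]^D$. In each round, the learner receives an independent $s\sim\mu$ and proposes an action. If the action is rejected, the learner sees $\pi_h(s)$ and pays one intervention. Accepted rounds are free. After finitely many rounds it outputs a policy $\pi_n$, whose error is
$$\mathrm{err}(\pi_n)=\Pr_{s\sim\mu,\ a\sim\pi_n(s)}[I(s,a)=1].$$

Let $K_D(N,L)$ be the smallest intervention budget with which some learner has expected error at most $1/10$, for every $\mu$ and every $L$-sound human.

Lower bounds on the error also bound the performance gap. With reward $-I$ and initial distribution $\mu$, the discounted returns satisfy $J(\pi_h)-J(\pi_n)\ge\mathrm{err}(\pi_n)$.

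## 4 Method

### 4.1 Backward Certification

Let $c$ be a critical cell and let $b=\pi_h(c)$. We say that $c$ *covers* a cell $c'$ if $s+i(1,b)$ lies in $c$ for some $s$ in $c'$ and some $0\le i\le L$.

**If $c$ covers $c'$, then $b$ is accepted in $c'$.** For $i=0$, this is (H1). For $i\ge1$, suppose $I(s,b)=1$. Then $\pi_h(s)\ne b$, so (H1) at $c$ gives $b\succ_{\tilde s_i}\pi_h(s)$. This contradicts (H2).

Our learner plays a certified action wherever it has one, and plays $0$ elsewhere. It is stated as Algorithm 1 in Appendix A.

### 4.2 Analysis

**Theorem 4.1 (Square-Root Law).** *We have $K_2(N,0)=\Theta(N^2)$. For every $\epsilon>0$, there are $c_\epsilon,C_\epsilon>0$ such that for all $1\le L\le N$,*
$$c_\epsilon\frac{N^2}{L^{1/2+\epsilon}}\le K_2(N,L)\le C_\epsilon\frac{N^2}{L^{1/2-\epsilon}}.$$

The proof has a learning part and a geometric part. A *ray packing at scale $\delta$* is a family of triples $(x_i,y_i,m_i)\in[0,1]\times[0,1]^{D-1}\times[-1,1]^{D-1}$ such that
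$$\|y_j-y_i-m_i(x_j-x_i)\|_\infty\ge\delta\quad\text{whenever } j\ne i\text{ and }x_j\le x_i.$$
Let $R_D(\delta)$ be the largest size of such a family. It is finite, since the points are $\delta/2$-separated.

**Theorem 4.2 (Interventions and Ray Packings).** *Let $1\le L\le N$ and $\Lambda=(2N/L)^DR_D(1/L)$.*

*(a) For every $L$-sound human, every $\mu$ and every $\tau\in(0,1)$, Algorithm 1 reaches expected error at most $\tau$ with $\lceil2\Lambda\ln(2/\tau)\rceil$ interventions and $\lceil4\Lambda/\tau\rceil$ rounds.*

*(b) There are a distribution $\mu$ and a random $L$-sound human such that every learner using at most $c_D\Lambda$ interventions in expectation has expected error at least $1/6$. Here $c_D>0$ depends only on $D$. This holds even if the learner knows $\mu$ and chooses its training states. The human can be taken to be of either of two kinds:*

- *one who ranks actions by the expert's Q-function, with ties;*
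- *one who is strictly $L$-sound, with cyclic preferences.*

**Theorem 4.3 (Ordered Minimal Distance).** *For every $\epsilon>0$ and all sufficiently small $\delta$, the following holds. If $(x_i,y_i,m_i)\in[0,1]^2\times[-1,1]$, $1\le i\le n$, satisfy*
$$|y_j-y_i-m_i(x_j-x_i)|\ge\delta\quad\text{for all } i<j,$$
*then $n\le\delta^{-3/2-\epsilon}$.*

The order in Theorem 4.3 is arbitrary. The form stated in the abstract follows because, after possibly exchanging the axes, at least half of any family of lines have slope in $[-1,1]$.

**Corollary 4.4 (Higher Dimensions).** *For every $D\ge2$ and $\epsilon>0$, we have $K_D(N,L)\ge c_{D,\epsilon}N^D/L^{1/2+\epsilon}$ for $1\le L\le N$. For every $\xi\in(0,1)$ and all sufficiently large $D$, there are infinitely many $L$ such that $K_D(N,L)\ge c'_DN^D/L^{\xi}$ for all $N\ge L$.*

We prove Theorem 4.3 in Appendix D and the other statements in Appendix B.

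### 4.3 The Direction of Propagation

Algorithm 1 propagates a correction backward along the human's action, whereas PPL propagates it forward along the rejected action. The following example shows that the difference can matter.

Take $D=2$. In each column $x\in\{0,\dots,N\}$, let $\pi_h=x/N$ be preferred to every other action, with no other strict preferences. Let the human accept exactly the actions in $[x/N,(x+L)/N]$. Elsewhere the human is indifferent and accepts everything. This human is $L$-sound, since a wrong label would require rejecting $(x+i)/N$ in column $x$ for some $1\le i\le L$.

Consider the tabular rule that plays a positive action stored for the current cell in PPL's buffer, and plays $0$ if there is none. Every positive action copied from an earlier column is rejected. For $\mu$ uniform on $\{1,\dots,N\}^2$, the error after $K$ interventions is therefore at least $1-K/N^2$, whatever $L$ is. This example does not address the generalization of a neural policy.

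## 5 Conclusion

In planar steering with sampled states, the assumption that no bootstrapped label is wrong is worth a factor $L^{1/2+o(1)}$ in worst-case interventions. Backward certification attains this exponent, and no learner improves on it.

**Limitations.** The upper bound concerns a fixed state distribution, rather than the learner's own changing occupancy, and it needs every label to be sound. The hard instances are adversarial and use actions of resolution $1/N$. They have ties or preference cycles. For humans with a strict total order in every cell, our upper bound applies, but we do not prove a matching lower bound. The exact exponent for $D\ge3$ is not determined here.

## A Algorithm

**Algorithm 1: Backward Certification**

1. **Input:** the horizon $L$, a budget $K$ and a round limit $T$. Start with no stored cells.
2. Let $\pi_n(s)$ be the action of the first stored cell that covers the cell of $s$. If there is none, let $\pi_n(s)=0$.
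3. Receive $s\sim\mu$ and propose $\pi_n(s)$. If the human intervenes, store the cell of $s$ with the action $\pi_h(s)$.
4. Repeat steps 2–3 until $K$ interventions or $T$ rounds have occurred.
5. **Output:** the policy defined by step 2 from all stored cells.

## B Proofs of Theorems 4.1 and 4.2

We use two published constructions. In both, each point $p_i$ lies on its line $\ell_i$.

- **[3, Theorem 1.1].** For every $\epsilon>0$ and all large $n$, there are $n$ pairs $(p_i,\ell_i)$ with $p_i\in[0,1]^2$ and $\mathrm{dist}(p_i,\ell_j)\ge n^{-2/3-\epsilon}$ for $i\ne j$.
- **[4, Corollary 1.17].** For every $\xi\in(0,1)$ and all sufficiently large $D$, there are arbitrarily large $n$ with $n$ pairs such that $p_i\in[0,1]^D$ and $\mathrm{dist}_\infty(p_i,\ell_j)\ge n^{-1/(D-\xi)}$ for $i\ne j$.

In either family, at least a $1/D$ fraction of the direction vectors attain their largest absolute entry in the same coordinate. Taking that coordinate as $x$ turns those pairs into a ray packing at the stated scale.

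*Proof of Theorem 4.1.* Theorem 4.2 gives $K_2(N,L)=\Theta((N/L)^2R_2(1/L))$. The first construction gives $R_2(\delta)\ge\delta^{-3/2+o(1)}$. Listing a ray packing by decreasing $x$ and applying Theorem 4.3 gives $R_2(\delta)\le\delta^{-3/2-o(1)}$.

For $L=0$, the lower bound follows from the case $L=1$. The upper bound follows by storing one correction per cell. ∎

*Proof of Corollary 4.4.* Stack copies of a planar packing at spacing $\delta$ in the extra coordinates, with zero slope in those coordinates. This gives $R_D(\delta)\ge\delta^{-(D-2)}R_2(\delta)$.

For $L=\lceil n^{1/(D-\xi)}\rceil$, the second construction gives $R_D(1/L)\ge(L/2)^{D-\xi}/D$. Apply Theorem 4.2(b) to both bounds. ∎

*Proof of Theorem 4.2(a).* Join two critical cells of the arena if one covers the other. We first show that every independent set has size at most $\Lambda$.

Divide the cells into at most $(2N/L)^D$ blocks of side $L$. Let $c=(x,y)$ and $c'=(x',y')$ be distinct members of an independent set in one block, with $x'\le x$. Since $c$ does not cover $c'$,
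$$\|y'-y-\pi_h(c)(x'-x)\|_\infty\ge1.$$
After translation and scaling by $1/L$, the members in each block form a ray packing at scale $1/L$. This proves the bound.

By the Motzkin–Straus theorem [11], two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/\Lambda$. By symmetry, the first covers the second with probability at least $1/(2\Lambda)$.

Run the algorithm without stopping. Let $U$ be the set of cells that are not yet covered and in which $0$ is rejected. By Section 4.1, the current error is $u=\mu(U)$. If $u>0$, the next intervention occurs at a cell drawn from $\mu$ conditioned on $U$. It removes mass at least $u/(2\Lambda)$ from $U$ in expectation. The expected error after $K$ interventions is therefore at most $e^{-K/(2\Lambda)}$, where we count the error as zero if interventions cease.

Likewise, one round lowers $u$ by at least $u^2/(2\Lambda)$ in expectation. By Jensen's inequality, the mean error after $t$ rounds satisfies $\bar u_{t+1}\le\bar u_t-\bar u_t^2/(2\Lambda)$. Hence $\bar u_T\le2\Lambda/T$.

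The stopped algorithm has expected error at most $e^{-K/(2\Lambda)}+2\Lambda/T\le\tau$. ∎

*Proof of Theorem 4.2(b).*

**Critical cells.** Start with a largest ray packing at scale $1/L$. By pigeonholing, a fraction depending only on $D$ satisfies
$$m_i\in\bar m+[0,1/6]^{D-1},\qquad y_i-\bar mx_i\in\bar y+[0,1/6]^{D-1}$$
for some $\bar m,\bar y$. Keep these triples, and apply $y\mapsto6(y-\bar mx-\bar y)$ and $m\mapsto6(m-\bar m)$. The result is a ray packing at scale $6/L$ with slopes in $[0,1]^{D-1}$.

Let $c_i$ be the cell of $(Lx_i,Ly_i)$. The separation makes these cells distinct. Give $c_i$ the three *candidate* actions
$$(\lfloor Nm_i\rfloor-ke_1)/N,\qquad k=0,1,2.$$
Each lies in $\mathcal A$ and is within $3/L$ of $m_i$ in the sup norm.

Suppose that holding a candidate $b$ of $c_i$ for $t\in\{1,\dots,L\}$ steps leads from $c_j$ into $c_i$. Then $x_j<x_i$, and
$$\|L(y_i-y_j)-tb\|_\infty<2,\qquad\|tb-tm_i\|_\infty\le3,\qquad|t-L(x_i-x_j)|<1.$$
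Together these contradict separation at scale $6/L$.

Let $C$ be the union of the translates of $\{c_i\}$ by all vectors in $(3L\mathbb Z\cap[0,N-L])^D$. There are at least $(N/4L)^D$ translates, and no rollout of length $L$ joins two of them. Thus $|C|\ge6c_D\Lambda$ for a suitable $c_D>0$, and:

$(\ast)$ Holding a candidate of $c'\in C$ for between $1$ and $L$ steps never leads from a cell of $C$ into $c'$.

Let $\mu$ be uniform on the lattice points $C$. Independently for each $c\in C$, let $\pi_h(c)=b_c$ be a uniformly random candidate. Outside $C$, the human plays $0$ and accepts everything.

**A human with a Q-function.** In $c\in C$, reject every action except $b_c$. Under reward $-I$, the expert's Q-function is $-I$, and we rank actions by it. Condition (H1) is clear. A violation of (H2) would require a rollout from $C$ under the action $b_{c'}$ to enter some $c'\in C$, which $(\ast)$ excludes.

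**A strictly sound human.** Color each action $a$ by $Na_1\bmod3$. Write $a\triangleright a'$ if the color of $a'$ is that of $a$ plus one. Outside $C$, the preference relation is $\triangleright$. In $c\in C$, the action $b_c$ beats all others, and the remaining pairs follow $\triangleright$. The human rejects $a$ in $c$ exactly when $b_c\triangleright a$.

Again (H1) is clear. The label $b_c\succ_{\tilde s_i}a$ could fail only if $\tilde s_i$ lay in some $c'\in C$ with $a=b_{c'}$. This is excluded by $(\ast)$.

**Counting interventions.** The three candidates of a cell have different colors. For either kind of human, any fixed action is therefore rejected in $c\in C$ with probability at least $1/3$.

Until the learner first acts in $c$, its history is independent of $b_c$. Let $V$ be the number of cells of $C$ in which it acts. Its expected number of interventions is at least $\mathbb EV/3$, so $\mathbb EV\le3c_D\Lambda\le|C|/2$. Its expected error is at least $\frac13(1-\mathbb EV/|C|)\ge1/6$. ∎

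## C Notations

We prove Theorem 4.3 by contradiction. If it fails, then after discarding triples we have a fixed $\epsilon\in(0,1)$ and configurations with $\delta\to0$ of size $\lfloor\delta^{-\sigma}\rfloor$, where
$$\sigma=3/2+3\epsilon.$$
Along this sequence, $A\lessapprox B$ means $A\le\delta^{-o(1)}B$, and $A\approx B$ means that both directions hold. Write
$$\ell_i(x)=y_i+m_i(x-x_i),\qquad u_{ij}=y_j-\ell_i(x_j).$$

Let $\mathbb T=\{z=(\alpha,\beta):\alpha,\beta\ge0,\ |z|\le1\}$, where $|z|=\alpha+\beta$. For a function $g$ on $\mathbb T$ and $0\le r\le1-|z|$, put
$$\nabla_rg(z)=g(z+re_1)+g(z+re_2)-2g(z).$$

**Boxes.** A *$z$-box* is a nonempty level set of the map
$$i\mapsto\big(\lfloor x_i/\delta^\alpha\rfloor,\ \lfloor m_i/\delta^\beta\rfloor,\ \lfloor\ell_i(\bar x_i)/\delta^{\alpha+\beta}\rfloor\big),\qquad\bar x_i=\delta^\alpha\lfloor x_i/\delta^\alpha\rfloor.$$
For $t>0$, a *$(z,t)$-box* is obtained by also fixing $\lfloor m_i/\delta^{\beta+t}\rfloor$.

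Call a set of indices *$z$-small* if all its pairs satisfy
$$|x_i-x_j|=O(\delta^\alpha),\qquad|m_i-m_j|=O(\delta^\beta),\qquad|u_{ij}|=O(\delta^{\alpha+\beta}).$$
For such a pair, $\ell_i-\ell_j=O(\delta^{\alpha+\beta})$ within distance $O(\delta^\alpha)$ of $x_j$. This gives three facts.

- Every $z$-box is $z$-small, and every $z$-small set meets $O(1)$ $z$-boxes.
- A union of $z$-small sets that all meet one fixed $z$-small set is $z$-small.
- A $z$-box splits into $O(\delta^{-2r})$ sets that are $(z+re_k)$-small. First divide the range of $x$ (if $k=1$) or of $m$ (if $k=2$) into $\lceil\delta^{-r}\rceil$ parts. Then divide in the same way the values of the lines at the left end of the resulting $x$-interval.

**Branching Functions.** Enumerate the partitions into $z$-boxes and $(z,t)$-boxes with rational parameters. Apply Lemma E.1 to the first $q$ of them, with $q\to\infty$ slowly enough that all losses are $\delta^{o(1)}$. Keep only the surviving indices, in their original order.

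After passing to a diagonal subsequence, there are numbers $F(z)$ and $d_t(z)$ such that, for rational parameters,
$$|z\text{-box}|\approx\delta^{F(z)-\sigma},\qquad|(z,t)\text{-box}|\approx\delta^{F(z)+d_t(z)-\sigma},$$
uniformly over the boxes. In particular, every $z$-box meets $\approx\delta^{-d_t(z)}$ slope intervals of length $\delta^{\beta+t}$. We record three properties.

- **(P1)** We have $F(0)=0$ and $0\le F(z+re_k)-F(z)\le2r$, by the facts above. Hence $F$ extends to $\mathbb T$ and is $2$-Lipschitz in the $\ell_1$ norm.
- **(P2)** If $|z|=1$, then $F(z)=\sigma$. Indeed, a $z$-box then splits into $O(1)$ sets on which $|u_{ij}|<\delta$, and each has at most one element.
- **(P3)** We have $0\le d_t\le t$, and $d_t(\alpha,\beta)$ is nonincreasing in $\alpha$. The latter holds because a box with larger $\alpha$ meets $O(1)$ boxes with smaller $\alpha$.

## D Proof of Theorem 4.3

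*Proof.* We combine Lemmas D.1 and D.2 below. Let $G(z)=F(z)-(3/2+2\epsilon)|z|$. Then $G(0)=0$, and $G=\epsilon$ on the side $|z|=1$. By Lemma D.2, the set
$$E=\{z\in\mathbb T:\ \nabla_rF(z)\ge(3+3\epsilon)r\ \text{ for all }0\le r\le1-|z|\}$$
has infinite one-dimensional Hausdorff measure $\mathcal H^1$. We show that its measure is finite.

Fix an integer $q\ge36/\epsilon$ and a small rational $t>0$. Consider the grid of mesh $t/q$, and mark the lower-left corner of every square that meets $E$. A marked corner $z'$ lies in $\mathbb T$, within $\ell_1$ distance $\kappa=\epsilon t/18$ of some $z\in E$.

For $r'\in[t,1-|z'|]$, put $r=\min(r',1-|z|)\ge r'-\kappa$. By (P1),
$$\nabla_{r'}F(z')\ge\nabla_rF(z)-12\kappa\ge(3+3\epsilon)r'-18\kappa\ge(3+2\epsilon)r'.$$
If $|z'|+t<1$, Lemma D.1 now gives $d_t(z')-d_t(z'+te_1)\ge\epsilon t$.

The corners in one row form $q$ progressions of step $t$. By (P3), the drops of $d_t$ along a progression are nonnegative and sum to at most $t$. Each row therefore has at most $q/\epsilon+q+1$ marked corners, including those with $|z'|+t\ge1$.

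So $E$ is covered by $O_\epsilon(1/t)$ squares of side at most $t$. Letting $t\to0$ gives $\mathcal H^1(E)<\infty$, a contradiction. ∎

**Lemma D.1 (Ordered Avoidance Forces a Loss of Directions).** *Let $z\in\mathbb T$ and $t>0$ be rational, with $|z|+t<1$. Suppose $\nabla_rF(z)\ge(3+2\epsilon)r$ for all $r\in[t,1-|z|]$. Then*
$$d_t(z)-d_t(z+te_1)\ge\epsilon t.$$

*Proof Sketch.* We count incidences between earlier lines and later points. The high–low inequality shows that there are few at scale $\delta^t$. A median argument produces many, unless directions are lost.

*Proof.* Fix a $z$-box $Y$, and let $\bar x,\bar m,\bar y$ be the left endpoints of its three defining intervals. Apply the affine map
$$(x,y)\mapsto\Big(\frac{x-\bar x}{\delta^\alpha},\ \frac{y-\bar y-\bar m(x-\bar x)}{\delta^{\alpha+\beta}}\Big).$$
We use the new coordinates below, while boxes and smallness still refer to the original ones. For indices in $Y$, we now have $x_i,m_i,\ell_i(0)\in[0,1]$, and
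$$|u_{ij}|\ge\Delta:=\delta^{1-|z|}\quad\text{for }i<j.$$
Put $w=\delta^t$. The hypothesis at $r=1-|z|$, together with (P2), gives $|Y|\gtrapprox\Delta^{-3/2-\epsilon}$.

Fix a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{(-1,1)}$, and define
$$B(\rho)=\rho^{-1}\sum_{i,j\in Y,\ i\le j}\chi(u_{ij}/\rho).$$
Only the diagonal contributes at scale $\Delta$, so $B(\Delta)=|Y|/\Delta\lessapprox|Y|^2w^\epsilon$.

**Upper bound.** Let $M_{\rm pt}(\rho)$ and $M_{\rm ln}(\rho)$ be the concentration numbers of Lemma E.2 for the points and lines of $Y$. For $\rho=\delta^r$, indices whose points share a $\rho$-square form a $(z+re_1)$-small set. Indices whose line parameters share a $\rho$-square form a $(z+re_2)$-small set. Therefore
$$M_{\rm pt}(\rho)M_{\rm ln}(\rho)\lessapprox|Y|^2\delta^{\nabla_rF(z)}\le|Y|^2\rho^{3+2\epsilon}$$
for rational $r\in[t,1-|z|]$. Monotonicity in $\rho$ and arbitrarily fine finite grids of $r$ make the bound uniform over $\rho\in[\Delta,w]$.

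By repeatedly halving the ordered set $Y$, we partition $\{(i,j):i\le j\}$ into $O(\log|Y|)$ families of product sets $Y_1\times Y_2$. The diagonal is one of the families. Within a family, the sets $Y_1$ are disjoint, as are the sets $Y_2$. Hence $\sum\sqrt{|Y_1||Y_2|}\le|Y|$ for each family.

Apply Lemma E.2 to each product, with $\psi(v)=\chi(v)-\frac12\chi(v/2)$. This gives
$$|B(\rho)-B(2\rho)|\lessapprox\rho^{-3/2}|Y|\sqrt{M_{\rm pt}(\rho)M_{\rm ln}(\rho)}\lessapprox|Y|^2\rho^\epsilon.$$
Choose $\rho_*\in(w/2,w]$ so that $\rho_*/\Delta$ is a power of two. Summing over dyadic scales yields
$$B(\rho_*)\lessapprox|Y|^2\delta^{\epsilon t}.\tag{1}$$

**Lower bound.** Partition $Y$ into *point classes* according to the grid square of side $w/16$ containing $(x_i,y_i)$. Define *line classes* in the same way from $(m_i,\ell_i(0))$. Let $n_{\rm pt}$ and $n_{\rm ln}$ be the numbers of nonempty classes. Let $M$ be the largest size of an intersection of a point class with a line class. With $z'=z+te_1$, we have three estimates.

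- $n_{\rm ln}\lessapprox w^{-1}\delta^{-d_t(z)}$, by counting intercepts and slopes.
- $M\lessapprox\delta^{F(z')+d_t(z')-\sigma}$, since each intersection meets $O(1)$ $(z',t)$-boxes.
- $n_{\rm pt}\lessapprox\delta^{F(z)-F(z')}$. Indeed, the $z'$-boxes that meet $Y$ have a $z$-small union, so there are $\lessapprox\delta^{F(z)-F(z')}$ of them. Each meets $O(1)$ point classes.

Call $k\in Y$ *central* if its line class has at least $|Y|/(4n_{\rm ln})$ indices $i\le k$, and its point class has at least $|Y|/(4n_{\rm pt})$ indices $j\ge k$. Each condition fails for at most $|Y|/4$ indices. So at least $|Y|/2$ indices are central, and they occupy at least $|Y|/(2M)$ pairs of classes.

For a central $k$ and such $i,j$, we have $i\le j$ and
$$|u_{ij}|\le|y_j-y_k|+|\ell_k(x_k)-\ell_k(x_j)|+|\ell_k(x_j)-\ell_i(x_j)|\le w/4<\rho_*/2.$$
Different pairs of classes yield different pairs $(i,j)$. Choosing one central index from each occupied pair gives
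$$B(\rho_*)\ge\frac{|Y|^3}{32\,w\,M\,n_{\rm pt}n_{\rm ln}}\gtrapprox|Y|^2\delta^{d_t(z)-d_t(z')}.\tag{2}$$
Comparing (1) with (2) proves the lemma. ∎

**Lemma D.2 (The Set of Nearly Convex Points Has Infinite Length).** *Let $G:\mathbb T\to\mathbb R$ be Lipschitz, with $G(0)<\min_{|z|=1}G(z)$. For every $\epsilon>0$, the closed set*
$$E=\{z\in\mathbb T:\ \nabla_rG(z)\ge-\epsilon r\ \text{ for all }0\le r\le1-|z|\}$$
*has $\mathcal H^1(E)=\infty$.*

*Proof Sketch.* The set $E$ contains a subset of a monotone curve of positive length. If $E$ had finite length, it would concentrate near a tangent line at some point. A perturbation that is steep across this line, but has small second differences, produces many points of $E$ away from it.

*Proof.* Order $\mathbb T$ coordinatewise. For a Lipschitz function $g$, call $z$ a *record* if $g(z')\ge g(z)$ for all $z'\ge z$ in $\mathbb T$. The records form a closed set, and they satisfy $\nabla_rg(z)\ge0$.

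**Chains of records.** Fix $\bar z\in\mathbb T$ and suppose that
$$\lambda:=\min\{g(z):z\ge\bar z,\ |z|=1\}>g(\bar z).$$
We claim that there is a compact chain of records above $\bar z$ whose image under $g$ contains $[g(\bar z),\lambda]$.

Given $h>0$, let $z_0$ minimize $g$ over $\{z\ge\bar z\}$. While $|z_j|+h\le1$, let $z_{j+1}$ minimize $g$ over $\{z\ge z_j+he_1\}$. These points form a finite chain of records. Their values start at or below $g(\bar z)$, increase in steps of size $O(h)$, and end at or above $\lambda-O(h)$. A subsequential Hausdorff limit as $h\to0$ is the required chain.

**A tangent line.** Suppose $\mathcal H^1(E)<\infty$. Applying the claim to $G$ and $\bar z=0$ gives a compact chain $\Gamma\subset E$ of records of $G$. Its image under the Lipschitz map $G$ contains an interval, so $\mathcal H^1(\Gamma)>0$.

On a chain, $\alpha-\beta$ is a $1$-Lipschitz function of $\alpha+\beta$. Thus $\Gamma$ lies on a Lipschitz graph, which has a tangent line almost everywhere. Also, a measurable set of finite $\mathcal H^1$ measure has density zero at $\mathcal H^1$-almost every point outside it [12, Theorem 6.2].

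We can therefore choose $z_*\in\Gamma$, with $|z_*|<1$, at which the graph has a tangent and $E\setminus\Gamma$ has density zero. Write the tangent as $\{\zeta=0\}$, where $\zeta(z)=\langle\nu,z-z_*\rangle$. Normalize so that $\|\nu\|_\infty=1$ and $\nu_k=1$ for some $k\in\{1,2\}$. For every fixed $c>0$,
$$\mathcal H^1\{z\in E:\ \|z-z_*\|_1\le\rho,\ |\zeta(z)|\ge c\rho\}=o(\rho)\quad\text{as }\rho\to0.\tag{3}$$

**The perturbation.** Put $\eta=\epsilon/16$, and choose an integer $p$ with $\eta p/3>\mathrm{Lip}(G)+4\eta$. Let
$$\Phi(v)=\sum_{j=1}^p2^{-j}\tanh(2^jv).$$
This function is increasing, satisfies $|\Phi|\le1$, and has $\Phi'\ge p/3$ on $[-2^{-p},2^{-p}]$. Moreover,
$$|\Phi(v+r)+\Phi(v-r)-2\Phi(v)|\le\sum_j\min(2^jr^2,\ 4\cdot2^{-j})\le8r.$$

For $0<\rho<1-|z_*|$, define
$$g(z)=G(z)+4\eta(|z|-|z_*|)-\eta\rho\,\Phi(\zeta(z)/\rho).$$
Its Lipschitz constant is bounded independently of $\rho$. One coordinate of $\nu$ equals $1$ and the other is at least $-1$. Since $\Phi$ is increasing, the second-difference bound gives
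$$\nabla_r(g-G)\le8\eta r+8\eta r=\epsilon r.$$
Hence every record of $g$ lies in $E$.

Since $z_*$ is a record of $G$, every $z\ge z_*$ satisfies
$$g(z)\ge g(z_*)+4\eta(|z|-|z_*|)-\eta\rho.\tag{4}$$
By (4) and the claim, there is a set $\Gamma'$ of records of $g$ above $z_*$ with
$$g(\Gamma')=[g(z_*),\ g(z_*)+3\eta\rho].$$
Thus $\mathcal H^1(\Gamma')\ge3\eta\rho/\mathrm{Lip}(g)$. By (4), every $z\in\Gamma'$ has $\|z-z_*\|_1\le\rho$, and so $|z|<1$.

Suppose some $z\in\Gamma'$ had $|\zeta(z)|<2^{-p}\rho$. A short move in direction $e_k$ would change $g$ at rate at most $\mathrm{Lip}(G)+4\eta-\eta p/3<0$, which is impossible at a record. So $\Gamma'$ lies in the set in (3) with $c=2^{-p}$. Letting $\rho\to0$ gives a contradiction. ∎

## E Technical Lemmas

Both lemmas are standard. The second is a form of the high–low inequality [2, Theorem 1.7]. We include proofs for completeness.

**Lemma E.1 (Uniformization).** *Given $q$ partitions of an $n$-element set, put $\lambda=(1+\log_2n)^q$. There is a subset of size at least $n/(2\lambda)$ whose nonempty intersections with the parts of any one partition have sizes within a factor $4q\lambda$ of each other.*

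*Proof.* By pigeonholing, there are $M_1,\dots,M_q$ and at least $n/\lambda$ elements whose part in the $k$-th partition has size in $[M_k,2M_k)$ for every $k$. Keep these elements. They meet at most $n/M_k$ parts of the $k$-th partition.

Repeatedly empty any such part that retains fewer than $M_k/(2q\lambda)$ elements. This removes at most $n/(2\lambda)$ elements in total, and the remainder has the required property. ∎

**Lemma E.2 (High–Low Inequality).** *Let $\psi$ be real, smooth and compactly supported, with $\int\psi=0$, and let $0<\rho\le1$. Let $P$ be a finite multiset of points with $x\in[0,1]$, with at most $M_{\rm pt}$ in any $\rho$-square. Let $\mathcal L$ be a finite multiset of lines with parameters $(m,\ell(0))\in[0,1]^2$, with at most $M_{\rm ln}$ in any $\rho$-square. Then*
$$\Big|\sum_{(x,y)\in P}\sum_{\ell\in\mathcal L}\psi\Big(\frac{y-\ell(x)}\rho\Big)\Big|\le C_\psi\,\rho^{-1/2}\sqrt{|P|M_{\rm pt}\,|\mathcal L|M_{\rm ln}}.$$

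*Proof.* Put $g(x,y)=\sum_\ell\psi((y-\ell(x))/\rho)$. Fix a smooth, compactly supported $\theta\ge0$ equal to $1$ on $[0,2]$. The Sobolev inequality on each grid square of side $\rho$ gives
$$\sum_P|g|^2\le CM_{\rm pt}\,\rho^{-2}\sum_{|\gamma|\le2}\iint\theta(x)\,|\rho^{|\gamma|}\partial^\gamma g|^2\,dx\,dy.$$

Each $\rho^{|\gamma|}\partial^\gamma g$ is a sum of the functions $\psi^{(|\gamma|)}((y-\ell(x))/\rho)$ with coefficients in $[-1,1]$. The weighted inner product of two such functions is
$$\rho\int\theta(x)\,\Psi\Big(\frac{\ell(x)-\ell'(x)}\rho\Big)dx,$$
where $\Psi$ is the autocorrelation of $\psi^{(|\gamma|)}$. The function $\Psi$ is even, has compact support and has integral zero.

Let $\kappa=|m-m'|$. The inner product is always $O(\rho)$, and it vanishes unless $|\ell(0)-\ell'(0)|=O(\kappa+\rho)$. If $\kappa\ge\rho$, expand $\theta$ about the crossing point of the two lines. The constant and linear terms integrate to zero, leaving $O(\rho(\rho/\kappa)^3)$.

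For a fixed $\ell$, there are $O(4^kM_{\rm ln})$ lines at parameter distance about $2^k\rho$, and each contributes $O(8^{-k}\rho)$. Each double integral is therefore $O(\rho|\mathcal L|M_{\rm ln})$. Hence
$$\sum_P|g|^2=O(\rho^{-1}M_{\rm pt}|\mathcal L|M_{\rm ln}),$$
and the Cauchy–Schwarz inequality completes the proof. ∎
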